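# The Cost of Concrete Clocks in Integer Parameter Synthesis with One Parametric Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dense-time parametric timed automata with integer parameters and reachability or safety properties. One clock may be compared with parameters, and $k$ *concrete* clocks may be compared only with constants. We have three results.

i) With constants in binary, deciding whether a feasible valuation exists is PSPACE-complete for $k=1,2$ and NEXPTIME-complete for every fixed $k\ge3$. The known NEXPTIME-completeness theorem places no bound on $k$.

ii) Take one parameter, fix $k\geq 1$ and a sufficiently large bound on the number of symbols, and let the largest constant $c$ grow. In the worst case, the feasible region becomes periodic at $\Theta(c^{2k})$. The worst-case logarithm of its period, and of its least element, is $\Theta(\log c)$ for $k\le2$, $\Theta(c\log c)$ for $k=3$, and $\Theta(\sqrt{c^k\log c})$ for $k\ge5$. For $k=4$ it lies between $\Omega(c^2)$ and $O(c^2\sqrt{\log c})$.

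iii) With three concrete clocks and two parameters, the feasible region of an L/U automaton can first differ from a half-plane at a doubly exponential valuation.

## I. Introduction

The delays and time-outs of a real-time system are often chosen after its control structure. *Parametric timed automata* (PTAs) [2] model this situation by allowing unknowns in the constraints of timed automata [1]. Parameter synthesis asks for the *feasible region*, the set of valuations under which a given property holds. A synthesis procedure that tests valuations must know how far to search. We determine how that distance depends on the clocks that are never compared with a parameter.

### A. Automata with one parametric clock

Dai, Liu, Liu and Chen [3] study *one-one PTAs*, which have one parametric clock, one parameter and any number of concrete clocks. They assume that the concrete clocks have been eliminated. They then derive a cutoff [3, Lemma 7]: all parameter values from $2c+2$ on give the same answer, where $c$ is the largest constant. For L/U automata, they propose to learn the boundary of the feasible region as a collection of hyperplanes.

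The cutoff does not carry over to automata that do have concrete clocks, since their feasible regions can be periodic (Example 1). The regions remain computable. The question is what replaces $2c+2$ when there are $k$ concrete clocks.

### B. Our contribution

The table summarizes Theorems 1–3. The two middle columns give worst cases for one parameter as $c\to\infty$, with $k$ and a sufficiently large size bound fixed. The last column assumes binary constants. It holds for one parameter and for arbitrarily many.

| $k$ | Periodic from | Logarithm of the period and of the least feasible value | Existence of a feasible valuation |
|---|---|---|---|
| $1,2$ | $\Theta(c^{2k})$ | $\Theta(\log c)$ | PSPACE-complete |
| $3$ | $\Theta(c^{6})$ | $\Theta(c\log c)$ | NEXPTIME-complete |
| $4$ | $\Theta(c^{8})$ | $\Omega(c^2)$ and $O(c^2\sqrt{\log c})$ | NEXPTIME-complete |
| $\ge5$ | $\Theta(c^{2k})$ | $\Theta(\sqrt{c^k\log c})$ | NEXPTIME-complete |

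The main jump lies between two and three concrete clocks. This is later than one might expect, because two clocks already perform PSPACE-hard computations and can have exponentially many disjoint cycles. We show that the periods of the components of their region graph form only polynomially many divisibility chains.

At the other end, five concrete clocks suffice to attain the general bound given by Landau's function, up to a constant factor in the exponent. The automaton does this by running a sieve inside each of its cycles.

### C. Related work

Alur, Henzinger and Vardi [2] proved decidability for one parametric clock in discrete time, and periodic regions already arise in their setting. Bundala and Ouaknine [4] proved NEXPTIME-hardness. Beneš, Bezděk, Larsen and Srba [5] proved the matching upper bound for reachability, also in dense time. These results allow arbitrarily many concrete clocks. For a fixed positive number, the best earlier bounds we know are that upper bound and the PSPACE-hardness of two-clock timed automata, due to Fearnley and Jurdziński [6]. We close this gap for every $k\geq1$.

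For two parametric clocks in discrete time, reachability is EXPSPACE-complete with one parameter [7] and undecidable with two [8]. The latter paper also gives tight periodicity bounds along lines in the parameter plane. Rosenmann [9] bounds the period of the event times of a timed automaton in terms of the size of its region graph. Dépernet and Lefaucheux [10] prove that execution-time opacity, which compares sets of durations, is coNEXPTIME-complete. André [11] surveys the area.

We use several known ideas:

- Lemma 2 is a weighted form of Chrobak's analysis of unary automata [12].
- Tracking the fractional part of the parametric clock follows [5].
- Storing counters in clock differences is standard [2], [13], and packing several numbers into one counter is used in [6].
- Encoding truth assignments by residues goes back to Stockmeyer and Meyer [14], and was applied to PTAs in [4].
- Lemma 5 is suggested by the classical fact that the periodic orbits of an interval exchange form finitely many parallel families.

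### D. Organization

Section II fixes the model. Sections III and IV prove the upper and lower bounds on feasible regions. Section V classifies the emptiness problem, and Section VI treats L/U automata. Section VII concludes.

## II. Parametric Timed Automata

### A. Preliminaries

We use four facts from number theory.

- **(F1)** If some positive integers, all at most $N$, have gcd $g$, then every multiple of $g$ that is at least $N^2$ is a sum of them, with repetitions allowed (Schur; see [15]).
- **(F2)** Positive integers with sum at most $S$ have lcm at most $\exp(O(\sqrt{S\log S}))$ (Landau [16]).
- **(F3)** The product of the primes up to $X$ is $e^{(1+o(1))X}$ (the prime number theorem).
- **(F4)** There is an absolute constant $\kappa$ such that, among any $b\ge2$ consecutive integers, at most $\kappa b/\ln b$ have no prime factor $\le\sqrt b$ (Selberg's sieve [17, §3.2]).

### B. PTAs with $k$ concrete clocks

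**Definition 1 ($k$-PTA).** A $k$-PTA has finitely many locations, one of them initial, a parametric clock $x$, and concrete clocks $y_1,\dots,y_k$. Its *atoms* are $x\sim e$, $z\sim d$ and $z-z'\sim d$. Here $z,z'$ are any clocks, $d\in\mathbb Z$, ${\sim}\in\{<,\le,=,\ge,>\}$, and $e$ is a linear expression in the parameters with integer coefficients and constant term. Each location has an invariant. Each transition has a guard and a set of updates $z:=d$ with $d\in\mathbb N$. Guards and invariants are conjunctions of atoms.

A valuation $\gamma$ assigns natural numbers to the parameters. It yields a timed automaton $\mathcal A[\gamma]$ with the usual dense-time semantics, in which all clocks start at $0$.

A *property* $\psi$ is $\exists\Diamond\phi$ or $\forall\Box\phi$, where $\phi$ is a Boolean combination of locations and atoms. It says that some, or every, reachable state satisfies $\phi$. Thus the property, too, compares only $x$ with parameters. The feasible region is
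$$\Gamma=\Gamma(\mathcal A,\psi)=\{\gamma\mid\mathcal A[\gamma]\models\psi\}.$$

The *size* $n$ of an instance $(\mathcal A,\psi)$ is its number of symbols, with each numeral counted as one symbol. Its *constant bound* $c\ge2$ bounds the absolute values of all constant terms and update values.

*Example 1.* Let the initial location have a loop with guard $y_1=2$ that resets $y_1$, and a transition to $q$ with guard $y_1=0\wedge x=p$. The feasible region of $\exists\Diamond q$ is the set of even numbers.

### C. Two problems for $k$-PTAs

A set $S\subseteq\mathbb N$ is *ultimately periodic* if there are $T\ge0$ and $\Lambda\ge1$ such that $p\in S\Leftrightarrow p+\Lambda\in S$ for all $p\ge T$. Write $\mathrm{thr}(S)$ for the least possible $T$ and $\mathrm{per}(S)$ for the least possible $\Lambda$. These two values can be used together, so a nonempty $S$ satisfies $\min S<\mathrm{thr}(S)+\mathrm{per}(S)$.

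**Problem 1 (Size of the feasible region).** For one-parameter $k$-PTAs, how large can $\mathrm{thr}(\Gamma)$, $\mathrm{per}(\Gamma)$ and $\min\Gamma$ be?

**Problem 2 (Emptiness problem).** Given a $k$-PTA and a property, with numerals in binary, is there a feasible valuation?

## III. Upper Bounds for PTAs with One Parametric Clock

**Theorem 1.** *Fix $k\ge1$ and $n$. For every one-parameter instance with $k$ concrete clocks, size at most $n$ and constant bound $c$, the region $\Gamma$ is ultimately periodic. Moreover, $\mathrm{thr}(\Gamma)=O(c^{2k})$ and*
$$\ln\mathrm{per}(\Gamma)=\begin{cases}O(\log c)&k\le2,\\ O(c\log c)&k=3,\\ O(\sqrt{c^k\log c})&k\ge4.\end{cases}$$
*If $\Gamma\neq\emptyset$, the bounds on $\ln\mathrm{per}(\Gamma)$ also hold for $\ln(1+\min\Gamma)$.*

The proof has three steps.

1. Reduce the property to reachability in a normal form.
2. Express the period of $\Gamma$ through the periods of components of region graphs.
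3. Compare these components by sliding one clock against the others.

The lemmas allow any number of parameters, and their implied constants depend only on $k$. The region of $\forall\Box\phi$ is the complement of that of $\exists\Diamond\neg\phi$, so we treat only $\exists\Diamond\phi$.

### A. Reducing satisfaction to reachability

**Lemma 1.** *For fixed $k$, one can compute in polynomial time an automaton of size $n^{O(1)}$, over the same clocks, with a location $q_f$ that is reachable under $\gamma$ exactly when $\mathcal A[\gamma]\models\exists\Diamond\phi$. With $M=3c+1$, it has the following form.*

- *There are no invariants, and all updates are resets to $0$.*
- *Guards are Boolean combinations of atoms $y_j\sim d$, $x\sim e$ and $0\sim e$. Here $0\le d\le M$, and the constant term of $e$ has absolute value at most $3c$.*
- *Every guard implies $y_j\le M$ for all $j$.*

*Proof.* Add a new initial location, left at time $0$ for the old one. From every old location $q$, add a transition to $q_f$ guarded by $\phi$, with its location atoms evaluated at $q$. Conjoin to each guard the source invariant and the target invariant after substitution of the updates. Invariants are convex, so they can now be dropped. These steps are as in [3, Lemmas 1 and 2].

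Next remove diagonal atoms in the standard way [18]. For each pair of clocks, the location records the position of their difference among the constants of the diagonal atoms. This position changes only at an update. Its new value can then be checked by atoms on single clocks, with constants of absolute value at most $2c$.

Record also the last value assigned to each clock. Replace each update by a reset to $0$, and subtract the recorded value from the bounds on that clock. Replace atoms $y_j\sim d$ with $d<0$ by their truth values. For fixed $k$, all these records take $n^{O(1)}$ values.

Finally, add transitions that reset $y_j$ when $y_j=M$ and set a flag for $y_j$. While the flag is set, the old atoms on $y_j$ are evaluated as for a value above $3c$. An original reset of $y_j$ clears the flag. Conjoin $\bigwedge_j y_j\le M$ to all guards. ∎

From now on the automaton has this form. Let $Q$ be its set of locations. Let $D$ consist of $0$, $M$ and the constants compared with concrete clocks.

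### B. From valuations to periods of components

Consider a directed graph with edge weights in $\{0,1\}$. A strongly connected component $K$ is *timed* if it has a closed walk of positive weight. Its *period* $\mathrm{per}(K)$ is then the gcd of the weights of its closed walks. This is also the gcd of the weights of its simple cycles, so $\mathrm{per}(K)\le|K|$.

**Lemma 2.** *Suppose the graph has $N$ vertices, and $w,w'\ge2N^2$ are congruent modulo the period of every timed component. If there is a walk from $u$ to $v$ of weight $w$, there is one of weight $w'$.*

*Proof.* The given walk visits a timed component, since $w\ge N$. Let $g$ be the gcd of the periods of the timed components it visits.

In each visited component $K$, replace the walk by one that has the same endpoints, visits all of $K$, and has at most $|K|(|K|-1)$ edges. The new walk has weight $w_0\le N^2$. Two walks in $K$ with the same endpoints can be closed by the same return path, so $w_0\equiv w\equiv w'\pmod g$.

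By (F1), $w'-w_0$ is a sum of weights of simple cycles in the visited components. Insert these cycles. ∎

Consider $0$ together with all expressions $e$ in atoms $x\sim e$ and $0\sim e$. The *order type* of $\gamma$ records all comparisons between their values. Let $0=\theta_0<\dots<\theta_r$ be the distinct nonnegative values, and put $\theta_{r+1}=\infty$. The *gaps* of $\gamma$ are $g_i=\theta_{i+1}-\theta_i$ for $i<r$.

Let $t$ be the fractional part of $x$. A *vertex* is a location together with a clock region [1] of $(y_1,\dots,y_k,t)\in[0,M]^k\times[0,1)$. There are $N=O(|Q|M^k)$ vertices.

For $0\le i\le r$, define a graph $G_i$ on these vertices. Evaluate the atoms $x\sim e$ and $0\sim e$ as for $\theta_i<x<\theta_{i+1}$, and delete the transitions that reset $x$. The edges are those of the remaining transitions, together with the immediate time successors. An edge has weight $1$ if it is a time step in which $t$ wraps around to $0$, and weight $0$ otherwise. These graphs depend only on the order type.

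**Lemma 3.** *Let $\gamma,\gamma'$ have the same order type, and let $\Lambda$ be the lcm of the periods of the timed components of all the $G_i$. Suppose that corresponding gaps are either equal, or both greater than $2N^2$ and congruent modulo $\Lambda$. Then $q_f$ is reachable under $\gamma$ if and only if it is reachable under $\gamma'$.*

*For a given $\gamma$, reachability is decidable in time polynomial in $N$ and the bit lengths of the automaton and of $\gamma$.*

*Proof.* All bounds are integers. Hence the pairs consisting of a vertex and the value $\lfloor x\rfloor$ form a region graph that preserves reachability. Cut a path of this graph at the points where $x$ equals some $\theta_i$. The transitions available at these points depend only on the order type.

Every other piece enters an interval $(\theta_i,\theta_{i+1})$ by a time step and then follows a walk in $G_i$. It ends in one of two ways.

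- A further time step reaches $\theta_{i+1}$. Then the walk must have weight exactly $g_i-1$.
- A transition resets $x$, or the path ends in $q_f$. Then the walk must have weight at most $g_i-1$, with no restriction if $i=r$.

Conversely, every such walk gives a piece. So reachability depends only on the order type and on which pairs of vertices are joined by walks of these two kinds. For gaps above $2N^2$, Lemma 2 handles the first kind, and the second is plain reachability in $G_i$.

For the last claim, let $Z$ be the Boolean matrix of walks of weight $0$, and $U$ that of edges of weight $1$. The two relations are $Z(UZ)^{g_i-1}$ and $Z(I+UZ)^{g_i-1}$. Compute them by repeated squaring, and search the graph of pieces. ∎

### C. Sliding one clock against the others

Let $k\ge2$ and fix one graph $G_i$. It is the region graph of a timed automaton over $y_1,\dots,y_k$, with $t$ as a passive observer. In this subsection, runs are runs of that automaton.

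The hyperplanes $y_j=d$, for $d\in D$, cut $\mathbb R^k$ into *boxes*, which are products of points and open intervals. Every guard is a union of boxes. Put
$$\Delta=\{d-d'\mid d,d'\in D\},\qquad \mathbf 1=(1,\dots,1),\qquad \mathbf e=(1,0,\dots,0).$$

**Definition 2 (Sliding).** A point $v$ is *grounded* if $\min_jv_j=0$. For grounded $v$ and $s\in\mathbb N$, let $S_sv$ be the unique grounded point on the line $v+s\mathbf e+\mathbb R\mathbf 1$. We call $v$ *$s$-free* if
$$[v_1-v_j,\ v_1-v_j+s]\cap\Delta=\emptyset\qquad\text{for all }j\ge2.$$

Each $S_s$ is injective, and $S_sS_{s'}=S_{s+s'}$. Put $\varepsilon(v)=1$ if $v_1=0$, and $\varepsilon(v)=0$ otherwise. If $v$ is $s$-free and $v_1=0$, then $v_j>s$ for all $j\ge2$, because $0\in\Delta$. It follows that every $s$-free point satisfies
$$S_sv=v+s\mathbf e-\varepsilon(v)s\mathbf 1.\tag{1}$$

A *leg* is a run that starts at a grounded point, ends with a transition resetting at least one clock, and has no earlier reset.

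**Lemma 4.** *Suppose a leg of duration $\tau$ leads from $(q,v)$ to $(q',v')$, and both $v$ and $v'$ are $s$-free. Then a leg of duration $\tau+s(\varepsilon(v)-\varepsilon(v'))$ leads from $(q,S_sv)$ to $(q',S_sv')$.*

*Proof.* The line $v+\mathbb R\mathbf 1$ crosses $y_j=d$ at time $d-v_j$. The order of all crossings, including ties, is determined by comparing the differences $v_j-v_{j'}$ with the elements of $\Delta$. Since $v$ is $s$-free and $\Delta=-\Delta$, adding $s$ to $v_1$ changes none of these comparisons. The grounded point of a line is its last crossing of a hyperplane $y_j=0$. Therefore the rays from $v$ and from $S_sv$ in direction $\mathbf 1$ pass through the same sequence of boxes.

The last transition of the leg is fired at $w=v+\tau\mathbf 1$. Put
$$w^*=w+s\mathbf e-\varepsilon(v')s\mathbf 1=S_sv+\bigl(\tau+s\varepsilon(v)-s\varepsilon(v')\bigr)\mathbf 1.$$
There are two cases.

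- If $v'_1=0$, then $v'_j>0$ for $j\ge2$, so only $y_1$ is reset. For $j\ge2$ we have $w_j=v'_j$, and $[w_j-s,w_j]$ avoids $D$ because $v'$ is $s$-free. The point $w^*$ is obtained by lowering these coordinates by $s$.
- If $v'_1>0$, then $y_1$ is not reset and some $y_j$ with $j\geq2$ is. Thus $w_1=v'_1-v'_j$, and $[w_1,w_1+s]$ avoids $D$. Here $w^*=w+s\mathbf e$.

In both cases $w^*$ lies in the box of $w$, and the reset maps $w^*$ to $S_sv'$. In particular, $w^*$ has nonnegative coordinates, so it lies on the ray from $S_sv$.

Choose one point of that ray in each box it meets, choosing $w^*$ in the box of $w$. Fire each transition of the leg at the chosen point of the box in which it was originally fired. The order of the transitions is preserved, and all guards hold. ∎

**Lemma 5 (Divisibility chains).** *The timed components of $G_i$ fall into $O(|Q||D|^2M^{k-2})$ classes, such that within each class the periods are totally ordered by divisibility. Hence the lcm of all their periods is at most $N^{O(|Q||D|^2M^{k-2})}$.*

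*Proof.* Being grounded, being $s$-free and the value of $\varepsilon$ depend only on the region. By (1), $S_s$ acts on an $s$-free region as an integer translation. Leaving $t$ and the location unchanged, it therefore maps $s$-free vertices to vertices.

Let $K$ be a timed component. An *entry* of $K$ is the target of an edge inside $K$ that resets a clock. Entries exist because the clocks are bounded, and they are grounded.

Let $\sigma(K)$ be the least $s\ge0$ such that some entry is not $(s+1)$-free, and fix such an entry $u_K$. This number exists because $M\in\Delta$ and all clock differences are at most $M$. If $\sigma(K)\ge1$, then every entry is $\sigma(K)$-free.

Call the vertex $S_{\sigma(K)}u_K$ the *signature* of $K$. It is grounded, and one of its differences $y_1-y_j$ lies in $[\delta-1,\delta]$ for some $\delta\in\Delta$. The integer parts of the $k-1$ differences $y_1-y_j$ determine a grounded region up to $O(1)$ choices. So there are $O(|Q||\Delta|M^{k-2})$ signatures. We classify components by signature.

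Let $K\ne K'$ have the same signature, with $s=\sigma(K)-\sigma(K')\ge0$. By injectivity, $S_su_K=u_{K'}$. Thus $s\ge1$, and all entries of $K$ are $s$-free.

Take a closed walk at $u_K$ that ends with a resetting edge. Realize it by a run from $(v,t)$ to $(v',t')$, both in the region of $u_K$. Cut the run into legs. Their endpoints lie in entries of $K$, so Lemma 4 applies to every leg. The changes in duration telescope to $s(\varepsilon(v)-\varepsilon(v'))=0$. We obtain a run of the same duration from $(S_sv,t)$ to $(S_sv',t')$. It gives a closed walk at $u_{K'}$ of the same weight as the original one.

The weights of the walks just considered have gcd $\mathrm{per}(K)$. Indeed, if $\pi$ is one of them and $\rho$ is any closed walk at $u_K$, then $\rho\pi$ is another. Hence $\mathrm{per}(K')$ divides $\mathrm{per}(K)$.

The lcm of the periods in one class is therefore the largest of them, which is at most $N$. ∎

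### D. The proof of Theorem 1

For $p>6c$ the order type is constant. Each gap is then either constant or of the form $ap+d$, with integers $a\ge1$ and $|d|\le6c$. By Lemma 3, $\Gamma$ has period $\Lambda$ from $2N^2+6c+1$ on. Since $N=O(c^k)$, this gives the bound on the threshold.

The number of graphs $G_i$ is bounded in terms of $n$ and $k$. The periods of all their components thus sum to $O(c^k)$, and (F2) gives $\ln\Lambda=O(\sqrt{c^k\log c})$.

For $k\ge2$, Lemma 5 gives $\ln\Lambda=O(c^{k-2}\log c)$. This is the claim for $k=2$ and $k=3$. To bound the period for $k=1$, add an unused clock. The last claim follows from $\min\Gamma<\mathrm{thr}(\Gamma)+\mathrm{per}(\Gamma)$. ∎

## IV. Lower Bounds for One-One PTAs

**Theorem 2.** *For each $k\ge1$ there is $n_k$ such that the following holds for all large $c$. Among the one-parameter instances with $k$ concrete clocks, size at most $n_k$, constant bound $c$ and a property $\exists\Diamond q$:*

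1. *one has a cofinite region with threshold $\Omega(c^{2k})$;*
2. *one has as its region the positive multiples of a number $\Lambda$ with*
$$\ln\Lambda=\begin{cases}\Omega(\log c)&k\le2,\\ \Omega(c\log c)&k=3,\\ \Omega(c^2)&k=4,\\ \Omega(\sqrt{c^k\log c})&k\ge5.\end{cases}$$

The automata have no invariants or diagonal atoms, and all their updates are resets to $0$. They move only at integer times, so the theorem also holds in discrete time.

### A. Simulating timed counter machines

A *timed counter machine* with bound $B$ has a finite control and counters $a_1,\dots,a_{k-1}$, initially $0$. It has two kinds of instructions.

- In zero time, it can compare a counter with a constant in $[0,B]$, compare $x$ with $p$, or reset $x$.
- A *step* adds a constant $d_i\in[-B,B]$ to each $a_i$, and lasts a prescribed integer time $\ell\in[B,3B]$. It is *idle* if all $d_i$ are $0$.

All our machines keep their counters in $[0,B]$.

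**Lemma 6.** *For fixed $k$, such a machine is simulated, with exact durations, by a $k$-PTA of linear size with constant bound $4B$.*

*Proof.* Between instructions, $y_k=0$ and $y_i=a_i$ for $i<k$. Zero-time instructions are transitions whose guards include $y_k=0$.

For a step, reset each $y_i$ with $i<k$ exactly once, under the guard $y_i=\ell-d_i$. Any order is allowed, and the location records which clocks have been reset. Then reset $y_k$ under the guard $y_k=\ell$.

Clock $y_i$ must be reset at time $\ell-(a_i+d_i)$, which lies in $[0,\ell]$. So the step can be completed. Every completion takes time $\ell$ and leaves $y_i=a_i+d_i$. ∎

A *cycle* is a deterministic routine $\mathsf P$ that does not use $x$, restores all counters, and takes a positive time. This time may depend on the counters. Define

> $\mathrm{Div}(\mathsf P)$: reset $x$; repeat $\mathsf P$, at least once, until $x\ge p$; answer yes if $x=p$, and no otherwise.

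The answer is yes exactly when $p$ is a positive multiple of the duration of $\mathsf P$.

Our machines run through a range of counter contents, called *labels*, in the manner of an odometer. They call $\mathrm{Div}(\mathsf P)$ for each label and accept if all answers are yes. The feasible region is then the set of positive multiples of the lcm of the durations.

### B. Three and four concrete clocks

**Lemma 7.** *For even $B$, machines of size independent of $B$ achieve an lcm of at least $(2B)^B$ when $k=3$, and $e^{\Omega(B^2)}$ when $k=4$.*

*Proof.* For $k=3$, call the counters $a$ and $h$. The label is $a\in[0,B]$, with $h=0$. The cycle transfers $a$ to $h$ one unit at a time and then transfers it back, using steps of duration $B$. It ends with idle steps of durations $B$ and $B+1$. Its duration is
$$u_a=2B(a+1)+1.$$

We use a known estimate for arithmetic progressions [19], and include its proof. Let a prime $\pi$ divide some $u_a$, so that $\pi\nmid2B$. Choose $a_0$ for which the exponent of $\pi$ in $u_{a_0}$ is largest. For $a\ne a_0$, every power of $\pi$ dividing $u_a$ divides $u_a-u_{a_0}$, and hence divides $a-a_0$. The product of the numbers $|a-a_0|$ is $a_0!\,(B-a_0)!$, which divides $B!$. Therefore
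$$\operatorname{lcm}(u_0,\dots,u_B)\ge\frac{u_0\cdots u_B}{B!}\ge(2B)^B.$$

For $k=4$, use counters $a,a',h$ and four cycles, indexed by $\eta\in\{0,1,2,3\}$. Each cycle does the following.

1. Transfer $a$ to $h$ and back, with steps of duration $B$.
2. Transfer $a'$ to $h$ with steps of duration $B$, and back with steps of duration $B+1$.
3. Make an idle step of duration $B+\eta B/2$.

The total duration is
$$B+2B(a+a')+(a'+\eta B/2).$$
Every integer in $[B+B^2,B+2B^2)$ has this form. To see this, write it as $B+2BA+R$ with $B/2\le A<B$ and $0\le R<2B$. Then write $R=a'+\eta B/2$ with $0\le a'<B/2$, and take $a=A-a'$.

Every prime up to $B^2$ divides one of these $B^2$ consecutive integers. Now apply (F3). ∎

### C. Five or more concrete clocks

Cycles of all lengths up to $X$ have total length of order $X^2$. With about $B^k$ regions available, they can reach only $X=O(B^{k/2})$. To gain a further factor $\sqrt{\log B}$, we must omit most composite lengths, and we must not reserve labels for them. Each cycle will therefore compute its own length from a compressed label, in a time that does not depend on the label.

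Let $B=b^m$ with $m$ fixed. A *register* of size $z\le b$ holds a number in $[0,z-1]$. Each of the first $k-2$ counters stores a fixed number of registers in mixed radix, with the product of their sizes at most $B$. The last counter $h$ is a helper and is normally $0$.

A *register machine* has a finite control and proceeds by *moves*. In one move it sees which registers are zero and which are at their maximum. Depending on this and on its state, it adds constants to the registers, keeping them in range, and changes state. Each move also carries a constant integer *surcharge* $e\in[0,B^2]$.

**Lemma 8.** *A register machine can be simulated so that a move with surcharge $e$ lasts exactly $\tau+e$. Here $\tau$ depends only on the layout of the registers, and $B\le\tau=O(bB)$. The size of the simulating machine is bounded in terms of the numbers of states and registers.*

*Proof.* Call a field of a counter *exposed* if all more significant fields are zero. An exposed field can be compared with a constant by comparing the whole counter with constants.

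Let $R$ and $F$ be exposed fields of size $z$ in different counters, with $R=v$ and $F=0$. Run three loops.

1. While $R>0$, decrement $R$ and increment $F$, in a step of duration $2B$.
2. While $F<z-1$, increment both, in a step of duration $B$.
3. While $R>0$, decrement both, in a step of duration $B$.

The result is $R=0$ and $F=v$. The time taken is $2Bv+2B(z-1-v)=2B(z-1)$, whatever the value of $v$.

To inspect a register, transfer the registers above it to $h$ in this way, most significant first. Place each one in a field of $h$ above the fields already used. They fit, and source and destination are exposed during each transfer. Test the register, record the result in the control, and transfer the others back in reverse order. Inspecting all registers takes a fixed time $O(bB)$.

Now write $e=e_1B+e_0$ with $0\le e_0<B$. Count $h$ up to $e_1$ by steps of duration $B$. Then make one step of duration $B+e_0$ that clears $h$ and updates the registers. The claim holds with $\tau$ equal to the inspection time plus $B$. ∎

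**Lemma 9.** *There is a constant $m$ such that, for every $k\ge5$ and all large $b$, a machine with bound $B=b^m$ and size independent of $b$ achieves an lcm of $\exp(\Omega(\sqrt{B^k\log B}))$.*

*Proof.* Let $\alpha\ge5$ be an absolute integer constant, specified in Phase 1. With $\kappa$ from (F4), put
$$m=4\alpha,\quad L=\frac{km}2,\quad \rho=\Bigl\lceil\frac{\kappa b}{\ln b}\Bigr\rceil,\quad \lambda=\Bigl\lfloor\sqrt{b/\rho}\Bigr\rfloor,\quad X=\lambda b^L.$$
Then $X=\Theta(\sqrt{B^k\log B})$.

*Layout.* The label consists of registers $I_1,\dots,I_{L-1}$ of size $b$, a register $I_L$ of size $\lambda$, and a register $J$ of size $\rho$. Write $z_\nu$ for the size of $I_\nu$, and put
$$Y=\sum_{\nu=1}^LI_\nu b^\nu.$$
Thus $Y$ ranges over all multiples of $b$ in $[0,X)$.

For scratch space, take $L-2m$ registers of size $b$ and one of size $\lambda$. Since $k\ge5$, we have $L-2m\ge2\alpha$. Altogether there are $(k-2)m-1$ registers of size $b$, and three more whose sizes have product $\lambda^2\rho\le b$. So the registers fit into $k-2$ counters.

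The cycle will make exactly
$$W=b^\alpha+\sum_{\nu=1}^Lz_\nu\max(1,b^{\nu-2m})=O(X/B^2)$$
moves. Put $E=\tau W$. This number is determined by $b$ and the layout alone, so its base-$b$ digits may be used as constants in the program. We have $E\ge B$ and $E=O(Xb/B)=o(X)$.

*Phase 1: sieving.* Call $r\in[0,b)$ a *survivor* if $E+Y+r$ has no divisor in $[2,\sqrt b]$. The machine finds the $(J+1)$-st survivor $r$, taking $r=0$ if there is none. It then makes $r$ moves with surcharge $1$ and clears its scratch registers. All other moves of this phase have surcharge $0$.

To find $r$, it tries all candidates and all divisors $d\le\sqrt b$. It computes $(E+Y+r)\bmod d$ by Horner's rule from the digits of $E$, the registers $I_\nu$ and $r$. The index $\nu$ is kept in the control. Label registers are read by copying and restoring them. Each Horner step is modular arithmetic on numbers below $b$, and is done by counting in $O(b^2)$ moves.

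This takes $O(Lb^4)$ moves, and a number of scratch registers that does not depend on $k$, $m$ or $b$. Choose $\alpha$ to be at least that number. For large $b$, the computation takes fewer than $b^\alpha$ moves.

In every move, also advance an odometer made of $\alpha$ further scratch registers. After the computation, keep advancing it until it returns to zero. Phase 1 thus has exactly $b^\alpha$ moves and total surcharge $r$.

*Phase 2: waiting.* For each $\nu$, the machine plays $z_\nu$ rounds, counted in a scratch register of size $z_\nu$. Each round decrements $I_\nu$ modulo $z_\nu$, so $I_\nu$ is restored at the end. A round is *paid* if $I_\nu$ was nonzero at the start of this round and of all earlier ones. The number of paid rounds is the original value of $I_\nu$.

A round consists of $\max(1,b^{\nu-2m})$ moves, counted by an odometer of $\max(0,\nu-2m)$ scratch registers. Its last move updates $I_\nu$ and the round counter. In a paid round each move has surcharge $\min(b^\nu,B^2)$, which makes $b^\nu$ in total. In other rounds the surcharge is $0$.

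For $\nu<L$, this uses at most $L-2m$ scratch registers of size $b$. For $\nu=L$, it uses exactly that many, together with the one of size $\lambda$. The total surcharge of Phase 2 is $Y$.

*The durations.* The cycle restores all registers and makes $W$ moves. By Lemma 8 it lasts $E+Y+r$.

Every prime in $[E,E+X)$ has the form $E+Y+r$ with $0\le r<b$. It exceeds $\sqrt b$, so $r$ is a survivor. By (F4), there are at most $\rho$ survivors for this $Y$, so some value of $J$ selects $r$. Hence the lcm of the durations is divisible by every prime in $[E,E+X)$. By (F3) and $E=o(X)$, it is at least $e^{(1+o(1))X}$. ∎

### D. The proof of Theorem 2

Take the largest $B\le c/4$ of the required form, that is, even or an $m$-th power. Then $B=\Theta(c)$, and Lemma 6 gives constant bound $c$.

For part 2 with $k\le2$, use a cycle consisting of one idle step of duration $B$. The other cases are Lemmas 7 and 9.

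For part 1, run an odometer through all counter contents and back to zero, using steps of duration $B$. This takes time $A=B(B+1)^{k-1}$. Allow the last step to take $B+1$ instead. The machine repeats this routine any positive number of times and accepts if $x=p$.

Its region consists of the nonempty sums of copies of $A$ and $A+1$. This set is cofinite. It omits $A^2-A-1$, which lies strictly between $(A-2)(A+1)$ and $(A-1)A$. So its threshold is $\Omega(A^2)=\Omega(c^{2k})$. ∎

## V. The Emptiness Problem for $k$-PTAs

**Theorem 3.** *Problem 2 is PSPACE-complete for $k=1,2$, and NEXPTIME-complete for every fixed $k\ge3$. This holds separately for reachability and for safety properties. The upper bounds allow any number of parameters, and the lower bounds need at most one.*

*Proof.* *Upper bounds.* Let $\gamma$ be feasible, and take $\Lambda$ from Lemma 3. Form a system of linear constraints over $\mathbb N$ which says the following about a valuation $\gamma'$.

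- It has the order type of $\gamma$.
- Each gap of $\gamma$ that is at most $2N^2$ keeps its value.
- Each other gap equals $w_i+\Lambda z_i$. Here $z_i$ is a new variable, and $w_i$ is the least integer above $2N^2$ that is congruent to $g_i$ modulo $\Lambda$.

The valuation $\gamma$ gives a solution, and by Lemma 3 every solution gives a feasible valuation. A solvable integer linear system has a solution whose bit length is polynomial in that of the system [20].

For $k\le2$, we may assume $k=2$. By Lemma 5, $\Lambda$ has polynomially many bits, and hence so does some feasible valuation. Guess it, and check the resulting timed automaton in polynomial space [1].

For any fixed $k$, we have $\Lambda\le N!$. So some feasible valuation has at most exponentially many bits. Guess it, and check it in exponential time by Lemma 3.

*Lower bounds.* For $k\ge1$ there are at least two clocks in total. Reachability in two-clock timed automata is PSPACE-complete [6], and so is its complement.

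For $k\ge3$, we reduce from Succinct 3SAT, which is NEXPTIME-complete [21, Ch. 20]. Its input is a circuit that, given an index, outputs the corresponding clause of an exponentially long 3-CNF formula.

Consider a deterministic Turing machine that goes through all clauses and evaluates them. To learn the value of variable $j$, it computes the $j$-th prime $\pi_j$, writes it in binary in designated cells, and makes a query. It halts in *accept* if all clauses are true, and in *reject* otherwise. It uses a polynomial number $s$ of binary cells.

Put $B=2^s$. We simulate this machine with two counters $a,h$. The tape is the binary expansion of $a$, and $h=0$ between operations. The state and head position are kept in the control.

To read bit $i$, go through $j=s-1,\dots,i+1$, and move $2^j$ from $a$ to $h$ whenever $a\ge2^j$. Compare $a$ with $2^i$, and then move the higher bits back in the same way. A known bit is changed by adding or subtracting $2^i$. The simulating machine has polynomial size.

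Let the query cells be the most significant bits. At a query, $a=\pi_j2^{s'}+a'$ for a fixed $s'$, with $0\le a'<2^{s'}$. Use the following cycle $\mathsf P$, in which all steps have duration $B$.

1. While $a\ge2^{s'}$, subtract $2^{s'}$ from $a$ and increment $h$.
2. While $h>0$, add $2^{s'}$ to $a$ and decrement $h$.

It lasts $2B\pi_j$, whatever the rest of the tape contains. Answer the query by $\mathrm{Div}(\mathsf P)$.

Each value of $p$ thus defines one assignment, in which variable $j$ is true exactly when $p$ is a positive multiple of $2B\pi_j$. Every assignment arises in this way, from $p=2B\prod_{j\text{ true}}\pi_j$.

By Lemma 6 we obtain a 3-PTA in polynomial time. For every $p$, exactly one of its locations *accept* and *reject* is reachable. Hence $\exists\Diamond\mathit{accept}$ and $\forall\Box\neg\mathit{reject}$ have the same feasible region. It is nonempty exactly when the formula is satisfiable. ∎

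## VI. Limits of Boundary Learning for L/U Automata

In an *L/U automaton* [22], each parameter is used only in lower bounds or only in upper bounds. The feasible region for reaching a location is connected [3], and the learning method of [3] fits hyperplanes to sampled valuations. Our examples limit exact identification by such a method, even with one parametric clock.

**Corollary 1.** *Let $k$, $c$ and $\Lambda\ge2$ be as in part 2 of Theorem 2. There is an L/U $k$-PTA with parameters $p_l,p_u$, constant bound $c$ and size bounded in terms of $k$, whose feasible region for reaching a location is*
$$\{(p_l,p_u)\mid p_l<p_u\}\ \cup\ \{(j\Lambda,j\Lambda)\mid j\ge1\}.$$
*This region agrees with the half-plane $p_l<p_u$ on $[0,\Lambda)^2$. It is not the set of points of $\mathbb N^2$ in any finite Boolean combination of half-planes.*

*Proof.* Change $\mathrm{Div}(\mathsf P)$ so that it resets $x$, repeats $\mathsf P$ any positive number of times, and continues only if $p_l\le x\le p_u$. Add an initial alternative that accepts under the guard $p_l<x\le p_u$.

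If $p_l<p_u$, the alternative succeeds. If $p_l>p_u$, neither branch succeeds. If $p_l=p_u$, the automaton accepts exactly the positive multiples of $\Lambda$.

Membership in a finite Boolean combination of half-planes is eventually constant along the diagonal. Membership in this region is not. ∎

For $k=3$, the automaton has $O(\log c)$ bits. Yet every labelled valuation that distinguishes its region from the half-plane has $\Omega(c\log c)$ bits.

## VII. Conclusion

For PTAs with one parametric clock and integer parameters, we have classified the emptiness problem for every fixed positive number of concrete clocks. With at most two, a nonempty feasible region always contains a valuation of polynomial bit length. With three, every feasible valuation may need exponentially many bits, and the problem is NEXPTIME-complete.

For one parameter and a sufficiently large fixed size, we have found the worst-case order of the threshold for every $k\ge1$. We have also found the worst-case order of the logarithm of the period for every such $k$ except $4$. For $k=4$ our bounds differ by a factor $\sqrt{\log c}$, because the layout of Lemma 9 leaves no room for the sieve. We leave this case open.
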